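# A Sphere Theorem for Compact Separated Interval Spaces and Applications to Minimax Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a compact Hausdorff interval space in which, for each point $x$, the continuous quasi-convex functions that are minimal at $x$ separate the points. The intervals need only be connected. We prove that either all nonempty closed convex subsets of $X$ are acyclic, or one of them is an integral cohomology $n$-sphere which has cohomological dimension $n$ over every field and carries a free involution. If $X$ is metrizable, these subsets are absolute retracts in the first case, and in the second case the sphere is a homology manifold homotopy equivalent to $S^n$. For semi-continuous functions, Ky Fan's inequality with a parameter space of dimension at most $k$ holds on all closed convex subsets exactly when there is no such sphere of dimension at most $k$. As applications we obtain necessary and sufficient conditions, in this class of spaces, for variational inequalities, Nash equilibria and fixed points.

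## 1. Introduction and Preliminaries

Wu [25] discovered that the minimax equality depends on connectedness and not on linear structure. Stachó [20] introduced interval spaces to express this, and the idea was developed by Kindler and Trost [13], König [15] and many others. Chang, Wu and Wang [3] proved a noncompact minimax theorem for interval spaces and deduced a variational inequality and a fixed point theorem from it.

These consequences are weaker than their linear models. The variational inequality [3, Theorem 3.1] requires quasi-convexity in the first variable, which Fan's inequality [6] does not. The fixed point theorem [3, Corollary 4.2] requires the complements of the fibres to be convex, which Browder's theorem [2] does not. Topological two-function minimax theorems [3, 12] likewise need conditions that are absent from the linear results [5, 16]. One is led to ask in which interval spaces the extra hypotheses can be removed.

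The answers known to us are sufficient conditions that add further structure. Komiya [14] and Joó [11] assume continuous parametrizations by simplices. Horvath [8, 9] assumes that hulls are homotopically trivial. Van de Vel [21] starts from connected convex sets, but also assumes a uniformly continuous hull operator and the separation of disjoint convex sets by half-spaces. Some restriction is unavoidable, since the round sphere with its geodesic intervals is an interval space.

We show that, for compact spaces satisfying one separation axiom (Definition 1.2), every failure is caused by a sphere. The main results for such spaces are the following.

- The first nonvanishing cohomology of closed convex sets is always detected by a *convex sphere* (Theorem 2.4). No dimension is assumed finite, but the sphere has finite cohomological dimension. In the metrizable case it is a homology manifold and a homotopy sphere (Theorem 2.6).
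- The least dimension of a convex sphere is the exact threshold for Fan's inequality (Theorem 3.3).
- The absence of convex spheres is equivalent to suitable forms of the two-function minimax inequality and of the theorems of Fan, Nash, Browder and Kakutani (Theorems 3.4, 4.1, 4.2 and 5.2).

The use of a minimal set carrying a cohomology class goes back to Wallace [22]. The cup product computations adapt the diagonal class from the proof of Poincaré duality [19, Chapter 6]. There is also an analogy with Serre's dichotomy [18]: a convex subcomplex of a spherical building is contractible unless each of its points has an opposite in it.

All spaces are Hausdorff. We abbreviate upper and lower semi-continuous to u.s.c. and l.s.c.

**Definition 1.1** [20]. An *interval space* is a space $X$ with connected sets $[x,y]=[y,x]\supset\{x,y\}$, for $x,y\in X$. A set is *convex* (W-convex in [3]) if it contains $[x,y]$ whenever it contains $x$ and $y$. A real function $f$ is *quasi-convex* if all sets $\{f\le r\}$ are convex, and *quasi-concave* if $-f$ is quasi-convex.

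Convex sets are connected. We write $Q(X)$ for the continuous quasi-convex functions, $\mathcal K(X)$ for the nonempty closed convex sets, and $\operatorname{co}A$ for the smallest closed convex set containing $A$. The class $Q(X)$ is closed under finite maxima.

**Definition 1.2.** An interval space $X$ is *separated* if, for each $x\in X$, the functions in $Q(X)$ that attain their minimum at $x$ separate the points of $X$.

The intervals are not required to be closed, to be convex, or to vary continuously. Every $K\in\mathcal K(X)$ is again separated. We put
$$\langle x,y\rangle=\{z\in X: f(z)\le\max\{f(x),f(y)\}\ \text{for all } f\in Q(X)\}.$$

**Proposition 1.1.** *Let $X$ be a compact separated interval space.*

(i) *$x,y\in\langle x,y\rangle\in\mathcal K(X)$, and the relation $z\in\langle x,y\rangle$ is closed in $X^3$.*

(ii) *If $z\in\langle x,y\rangle$ and $y\in\langle x,z\rangle$, then $y=z$. In particular $\langle x,x\rangle=\{x\}$.*

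(iii) *For each open set $O\ni x$ there is $f\in Q(X)$, $f\ge0$, whose zero set is a neighbourhood of $x$ contained in $O$. This zero set belongs to $\mathcal K(X)$.*

*Proof.* Part (i) is clear. In (ii), every $f\in Q(X)$ that is minimal at $x$ satisfies $f(y)=f(z)$. For (iii), choose for each $z\notin O$ a function $f_z\in Q(X)$ with $f_z(x)<0<f_z(z)$. Finitely many sets $\{f_{z_i}>0\}$ cover $X\setminus O$. Take $f=\max\{0,f_{z_1},\dots,f_{z_m}\}$. ∎

We use Čech cohomology, and *acyclic* means acyclic over $\mathbb Z$ unless a field is named. We need the following standard facts about compact spaces [1, 19].

**(H1)** A class on a closed set extends to a neighbourhood. A class that vanishes on a closed set vanishes on a neighbourhood of it.

**(H2)** If $Z=B\cup N$ with $B,N$ closed, then $H^*(Z,B)\cong H^*(N,N\cap B)$. The product of a class vanishing on $B$ with a class vanishing on $N$ is zero.

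**(H3)** The Künneth formula holds for pairs over any field $F$, and there are exact sequences
$$0\to H^j(Z;\mathbb Z)\otimes F\to H^j(Z;F)\to\operatorname{Tor}(H^{j+1}(Z;\mathbb Z),F)\to0.$$
Hence a space that is acyclic over all fields is acyclic.

**(H4)** A continuous surjection with acyclic fibres induces isomorphisms in cohomology (Vietoris–Begle).

**(H5)** If all nonempty intersections of members of a finite closed cover are acyclic, then the space has the cohomology of the nerve.

We write $\dim_FY\le k$ if $H^j(Y,B;F)=0$ for all $j>k$ and all closed $B\subset Y$. This holds whenever the covering dimension of $Y$ is at most $k$. It implies $H^j(B;F)=0$ for $j>k$.

**Definition 1.3.** A set $S\in\mathcal K(X)$ is a *convex $n$-sphere* if it has the integral cohomology groups of $S^n$ and all other members of $\mathcal K(S)$ are acyclic.

Since $S$ is connected, $n\ge1$.

**Example 1.1.** Compact convex sets in locally convex spaces are separated. So are compact CAT(0) spaces, as one sees from the distance functions to segments.

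On $S^n$, $n\ge1$, let $[x,y]$ be the shorter arc if $y\ne-x$, and let $[x,-x]=S^n$. Given $x$ and two distinct points, we can label these $y,z$ so that $z\notin[x,y]$. There is then a linear form $p$ that is positive on $[x,y]$ and negative at $z$. The function $f=-\max\{0,p\}$ is quasi-convex, and $\max\{f,f(x)\}$ separates $y$ from $z$. So $S^n$ is separated. Its proper closed convex subsets contract along arcs, so it is a convex $n$-sphere.

## 2. Convex Spheres

In this section $X$ is a compact separated interval space. Call $A\in\mathcal K(X)$ *antipodal* if it has more than one point and for each $x\in A$ there is $y\in A$ with $A\subset\langle x,y\rangle$.

**Lemma 2.1.** *If $A$ is antipodal, then the point $y=\tau x$ above is unique, $\tau$ is a continuous involution without fixed points, and $A$ is not $\mathbb Z_2$-acyclic.*

*Proof.* Uniqueness and $\tau x\ne x$ follow from Proposition 1.1(ii). The graph of $\tau$ is closed and symmetric, so $\tau$ is a continuous involution.

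Put $B=A/\tau$. Over $\mathbb Z_2$ the double covering $A\to B$ has the exact sequence
$$H^j(B)\to H^j(A)\to H^j(B)\xrightarrow{\ \cup w\ }H^{j+1}(B),$$
where $w$ is its characteristic class. If $A$ were $\mathbb Z_2$-acyclic, multiplication by $w$ would be injective in every degree $j\ge0$. But $B$ is a finite union of closed sets over which the covering is trivial, so $w$ is nilpotent by (H2). This is a contradiction. ∎

**Lemma 2.2.** *Let $B,S$ be compact, let $F$ be a field, let $n\ge1$ and let $\alpha\in H^n(S;F)$. Let $T:B\to2^S$ have closed graph and nonempty values. Suppose that $\widetilde H^j(T(b);F)=0$ for $j<n$ and $\alpha|T(b)=0$, for all $b\in B$. Then any two continuous selections $u,v$ of $T$ satisfy $u^*\alpha=v^*\alpha$.*

*Proof.* Let $p,q$ be the projections of the graph $\Gamma$ to $B$ and $S$. The Leray sheaf $R^jp_*F$ has stalks $H^j(T(b))$. It is the constant sheaf $F$ for $j=0$ and vanishes for $0<j<n$. The Leray spectral sequence therefore gives an exact sequence
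$$H^n(B)\xrightarrow{p^*}H^n(\Gamma)\to H^0(B;R^np_*F).$$
The class $q^*\alpha$ vanishes on every fibre, so $q^*\alpha=p^*\gamma$ for some $\gamma$. Pulling back along $b\mapsto(b,u(b))$ gives $u^*\alpha=\gamma$, and likewise $v^*\alpha=\gamma$. ∎

**Lemma 2.3.** *Let $F$ be a field, $K\in\mathcal K(X)$ and $n\ge1$. Suppose that $\widetilde H^j(L;F)=0$ for all $j<n$ and $L\in\mathcal K(K)$. Let $0\ne\alpha\in H^n(K;F)$. Then there is a minimal $S\in\mathcal K(K)$ with $\alpha|S\ne0$, and it has the following properties.*

(a) *$S$ is antipodal.*

(b) *$\widetilde H^*(S;F)$ is spanned by $\alpha|S$.*

(c) *$H^m(A;F)=0$ for every $m\ge n$ and every proper closed subset $A$ of $S$.*

*In particular, all proper members of $\mathcal K(S)$ are $F$-acyclic.*

*Proof.* If $\alpha$ vanishes on the intersection of a chain in $\mathcal K(K)$, then by (H1) it vanishes on a member of the chain. So Zorn's lemma gives $S$. We write $\alpha$ for $\alpha|S$ and omit the coefficients.

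(a) For $x,y\in S$ put $T(x,y)=\langle x,y\rangle\cap S$, and let $G=\{(x,y):T(x,y)=S\}$. Off $G$, minimality gives $\alpha|T(x,y)=0$. The two projections are selections of $T$. Lemma 2.2 therefore shows that
$$a=\alpha\times1-1\times\alpha\quad\text{vanishes on every compact subset of }(S\times S)\setminus G.\tag{1}$$
The class $a$ does not vanish on any slice $\{x\}\times S$, so each slice meets $G$. Thus $S$ is antipodal, and $G$ is the graph of its involution $\tau$.

(b) Let $\beta\in H^m(S)$ with $m\ge1$. The class $b=\beta\times1-1\times\tau^*\beta$ vanishes on $G$, and hence on a closed neighbourhood $N$ of $G$. By (1), $a$ vanishes on the closure of the complement of $N$. So $ab=0$ by (H2).

Consider the Künneth component of $ab$ in which both factors have positive degree. Its vanishing reads
$$\alpha\otimes\tau^*\beta+(-1)^{nm}\beta\otimes\alpha=0.$$
Apply to the second factor a linear functional that takes the value $1$ at $\alpha$. This shows that $\beta$ is a multiple of $\alpha$.

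(c) Let $A\ne\emptyset$ and $\beta\in H^m(A)$, with $m\ge n$. Put $\alpha'=\tau^*\alpha\ne0$. Pulling (1) back by $\mathrm{id}\times\tau$, we see that
$$a'=\alpha\times1-1\times\alpha'$$
vanishes on every compact set that misses the diagonal.

Extend $\beta$ to a class $\bar\beta$ on a closed neighbourhood $E\ne S$ of $A$, and put $C=S\setminus\operatorname{int}E$. On $A\times E$ the classes $\beta\times1$ and $1\times\bar\beta$ agree along $\{(x,x):x\in A\}$. Hence they agree on a closed neighbourhood $N\subset A\times\operatorname{int}E$ of this set in $A\times S$.

Let $B$ be the closure of $(A\times S)\setminus N$. It contains $A\times C$ and misses the diagonal. So $a'|A\times S$ lifts to a class $u\in H^n(A\times S,B)$. By (H2), $H^*(A\times S,B)$ is a module over $H^*(A\times E)$, and the action factors through $H^*(N)$. Therefore
$$u\cdot(\beta\times1)=u\cdot(1\times\bar\beta).\tag{2}$$
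We map both sides to $H^{n+m}(A\times S)$ and compare their components in $H^m(A)\otimes H^n(S)$.

The left side becomes $a'\cup(\beta\times1)$, whose component is $\pm\beta\otimes\alpha'$.

For the right side, pass first to $H^*(A\times S,A\times C)=H^*(A)\otimes H^*(S,C)$. There $u$ becomes a sum $\sum u_i\times v_i$ with homogeneous $v_i\in H^*(S,C)\cong H^*(E,E\cap C)$. Since $S$ is connected and $C\ne\emptyset$, we have $H^0(S,C)=0$, so $\deg v_i\ge1$. The right side of (2) becomes $\sum u_i\times(v_i\bar\beta)$, and $\deg(v_i\bar\beta)\ge m+1>n$. Its component in $H^m(A)\otimes H^n(S)$ is therefore zero.

Hence $\beta\otimes\alpha'=0$, and so $\beta=0$. ∎

**Theorem 2.4** (Sphere theorem). *Let $X$ be a compact separated interval space and $F$ a field.*

(i) *Suppose that some member of $\mathcal K(X)$ is not $F$-acyclic, and let $n$ be the least degree in which some member has nonzero reduced cohomology over $F$. Then for each $K\in\mathcal K(X)$ and each nonzero $\alpha\in H^n(K;F)$ there is a convex $n$-sphere $S\subset K$ with $\alpha|S\ne0$.*

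(ii) *Every convex $n$-sphere $S$ is antipodal, and hence carries a free involution. Moreover $\dim_FS=n$.*

*Proof.* (i) We have $n\ge1$, because convex sets are connected. Let $S$ be given by Lemma 2.3.

First let $F=\mathbb Z_2$. The proper members of $\mathcal K(S)$ are $\mathbb Z_2$-acyclic, so by Lemma 2.1 none of them is antipodal. Suppose that one of them were not acyclic over some field. Lemma 2.3, applied inside that member in the least possible degree, would produce an antipodal proper member. So all proper members are acyclic over all fields, and hence over $\mathbb Z$.

By Proposition 1.1(iii), finitely many proper members cover $S$. By (H5), $H^*(S;\mathbb Z)$ is finitely generated. For each prime $p$, either $S$ is $\mathbb Z_p$-acyclic or Lemma 2.3 applies over $\mathbb Z_p$ with $S$ itself as the minimal set. In both cases $\widetilde H^*(S;\mathbb Z_p)$ has dimension at most one. By (H3), a cyclic summand of $p$-power order in $H^*(S;\mathbb Z)$ would contribute two to this dimension. So $H^*(S;\mathbb Z)$ is free, and its ranks can be read off over $\mathbb Z_2$. Thus $S$ is a convex $n$-sphere.

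Now let $F$ be arbitrary. The set $S$ is antipodal, so it is not $\mathbb Z_2$-acyclic. By the case just proved, it contains a convex sphere $S'$. Since $S'$ is not $F$-acyclic, Lemma 2.3 gives $S'=S$, and part (b) of that lemma shows that the dimension is $n$.

(ii) Lemma 2.3 applies with $K=S$, and the minimal set is $S$. Part (c) and the exact sequence of a pair give $H^j(S,A;F)=0$ for $j>n$ and all closed $A$. Finally $H^n(S;F)\ne0$. ∎

**Corollary 2.5.** *For a compact separated interval space $X$ the following are equivalent:*

(a) *$X$ contains no convex sphere;*

(b) *no member of $\mathcal K(X)$ is antipodal;*

(c) *all members of $\mathcal K(X)$ are acyclic over some fixed field;*

(d) *all members of $\mathcal K(X)$ are acyclic.*

*Proof.* Theorem 2.4(i) and (H3) give (a)⇒(d). The implications (d)⇒(c)⇒(a) are clear. Lemma 2.1 gives (d)⇒(b), and Theorem 2.4(ii) gives (b)⇒(a). ∎

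In the metrizable case both alternatives can be sharpened.

**Theorem 2.6.** *Let $X$ be a compact metrizable separated interval space.*

(i) *If $X$ contains no convex sphere, then every member of $\mathcal K(X)$ is an absolute retract.*

(ii) *Every convex $n$-sphere in $X$ is a finite-dimensional ANR and a homology $n$-manifold. It is homotopy equivalent to $S^n$, and homeomorphic to $S^n$ if $n\le2$.*

*Proof. Step 1: sections of coverings.* Let $P$ be a principal bundle with discrete group over $K\in\mathcal K(X)$. Fix $c\in K$ and put $T(y)=\langle c,y\rangle\cap K$. We claim that if $V\subset K$ is open and $P$ is trivial over $T(y)$ for all $y\in V$, then $P$ is trivial over $V$.

Fix a point of $P$ above $c$, and let $s_y$ be the unique section through it over the connected set $T(y)$. A section over a compact set extends to a neighbourhood. This neighbourhood contains $T(y')$ for all $y'$ near $y$, and the extension restricts there to $s_{y'}$. So $y\mapsto s_y(y)$ is a continuous section over $V$, which proves the claim.

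Assume in Steps 2–4 that $X$ contains no convex sphere.

*Step 2: nerves are contractible.* Every bundle $P$ as in Step 1 is trivial. Otherwise the extension of sections and Zorn's lemma give a minimal $S\in\mathcal K(K)$ over which $P$ is nontrivial. This set is not a point, and by Corollary 2.5 it is not antipodal. So there is $c\in S$ for which all the sets $\langle c,y\rangle\cap S$, $y\in S$, are proper. Step 1 then trivializes $P$ over $S$, a contradiction.

Let $N$ be the nerve of a finite cover of $K$ by sets $U_i\in\mathcal K(K)$. It is acyclic by (H5). Its universal covering is given by a cocycle $g_{ij}\in\pi_1(N)$ on the edges. The same cocycle glues the sets $U_i\times\pi_1(N)$ into a principal bundle over $K$, and this bundle has a section. On the connected set $U_i$ the section is a constant $h_i$, and $h_i=g_{ij}h_j$. So the universal covering of $N$ has a section, and $\pi_1(N)$ is trivial. Hence $N$ is contractible.

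*Step 3: realization.* A *carrier* on a simplicial complex $L$ assigns to each simplex $\sigma$ a set $K_\sigma\in\mathcal K(X)$ that increases with $\sigma$. Its value at $t\in|L|$ is its value at the smallest simplex containing $t$. We show that there is a continuous $g:|L|\to X$ with $g(\sigma)\subset K_\sigma$ for all $\sigma$.

Given $\varepsilon>0$, cover $X$ by $U_1,\dots,U_r\in\mathcal K(X)$ of diameter less than $\varepsilon$, and put $U_J=\bigcap_{j\in J}U_j$. Let $N(K)$ be the complex of those $J$ with $K\cap U_J\ne\emptyset$. These complexes are contractible by Step 2. Induction over skeleta therefore gives a map $h:|L|\to|N(X)|$ with $h(\sigma)\subset|N(K_\sigma)|$.

Take a simplicial approximation to $h$, from a subdivision $L'$ of $L$ to the barycentric subdivision of $N(X)$ [17, §16]. Let $\sigma'$ be a simplex of $L'$, and let $\sigma$ be the smallest simplex of $L$ containing it. The vertices of $\sigma'$ are sent to a chain of index sets in $N(K_\sigma)$. Let $J$ be the smallest of these, and put $K'_{\sigma'}=K_\sigma\cap U_J$. This is a carrier on $L'$. Its value at each point has diameter less than $\varepsilon$ and is contained in the old value.

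Repeat this with $\varepsilon\to0$. The values at $t$ shrink to a point $g(t)$. At each stage, every $t'$ in the open star of the smallest simplex containing $t$ has a value that contains the value at $t$. So $g(t)$ and $g(t')$ lie in one small set, and $g$ is continuous.

*Step 4: retraction.* Embed $K\in\mathcal K(X)$ in the Hilbert cube $Z$. Following Dugundji [4], choose a locally finite open cover $\{V\}$ of $Z\setminus K$ and points $a_V\in K$ with $d(z,a_V)\le3d(z,K)$ for $z\in V$. Let $\kappa$ be a canonical map of $Z\setminus K$ to the nerve of this cover. Apply Step 3 to the carrier $K_\sigma=\operatorname{co}\{a_V:V\in\sigma\}$.

Then $g\kappa(z)\in\operatorname{co}\{a_V:z\in V\}$. By Proposition 1.1(iii), $g\kappa$ extends continuously by the identity on $K$. So $K$ is a retract of $Z$, which proves (i).

*Step 5: proof of* (ii). Let $S$ be a convex $n$-sphere. By (i), the proper members of $\mathcal K(S)$ are absolute retracts. So $S$ is locally an ANR, and hence an ANR [10]. By Lemma 2.3(c) and (H3), $H^m(A;\mathbb Z)=0$ for $m\ge n+1$ and all closed $A\subset S$. Thus $S$ has finite integral cohomological dimension. For a compact ANR this dimension equals the covering dimension [23].

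Fix $c\in S$, and put $V=S\setminus\{\tau c\}$ and $T(y)=\langle c,y\rangle\cap S$. For $y\in V$, Proposition 1.1(ii) gives $\tau c\notin T(y)$. So $T(y)$ is an absolute retract inside $V$ that contains $c$ and $y$. In particular $V$ is path connected.

Let $g$ map a compact polyhedron to $V$. Both $g$ and the constant map $c$ are selections of $T\circ g$. By (H4) they induce the same map in cohomology with any coefficients. Since $V$ is an ANR, this holds for singular cohomology as well. Taking coefficients $\mathbb Q/\mathbb Z$, we conclude that $V$ has trivial reduced singular homology. Hence $H_*(S,S\setminus\{x\})\cong\widetilde H_*(S)$ for every $x\in S$, and $S$ is a homology $n$-manifold.

For $n\le2$ such a space is a manifold [24], and so $S$ is homeomorphic to $S^n$. Let $n\ge3$. By Step 1, the universal covering of $S$ is trivial over the complement of any point. So $S$ is the union of two path connected open sets whose fundamental groups map trivially to $\pi_1(S)$. By van Kampen's theorem $\pi_1(S)$ is free. Since $H_1(S)=0$, it is trivial. The theorems of Hurewicz and Whitehead finish the proof. ∎

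*Remark.* We do not know whether a metrizable convex $n$-sphere must be homeomorphic to $S^n$ when $n\ge3$.

## 3. Minimax Inequalities

From now on $\dim$ means $\dim_{\mathbb Z_2}$, and $k\in\{0,1,2,\dots,\infty\}$. The condition $\dim Y\le\infty$ is void. The first lemma is a cohomological form of the Knaster–Kuratowski–Mazurkiewicz theorem; compare [8].

**Lemma 3.1.** *Let $s:\Gamma\to Y$ be a continuous map of compact spaces, with $\dim Y\le k$. For $\emptyset\ne J\subset\{1,\dots,m\}$ let $\Gamma_J\subset\Gamma$ be nonempty closed sets that increase with $J$ and satisfy $\widetilde H^j(\Gamma_J;\mathbb Z_2)=0$ for $j\le k$. If $F_1,\dots,F_m\subset Y$ are closed and $s(\Gamma_J)\subset\bigcup_{j\in J}F_j$ for all $J$, then $\bigcap_jF_j\ne\emptyset$.*

*Proof.* We may assume that $m\ge2$ and $Y=\bigcup F_j$. For compact $A$, let $D_*(A)$ be the dual of the Alexander–Spanier cochain complex over $\mathbb Z_2$. Its homology is dual to $H^*(A;\mathbb Z_2)$, and inclusions of spaces induce inclusions of these complexes. Let $\Delta$ be the simplex with vertices $1,\dots,m$ and faces $\Delta_J$.

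We construct an augmentation-preserving chain map $\phi$ from the simplicial chains of $\Delta$ to $D_*(Y)$, with $\phi(\Delta_J)\in D_*(s(\Gamma_J))$. For $|J|\le k+2$, choose chains inductively in $D_*(\Gamma_J)$ and apply $s_*$. This is possible because the cycles to be filled have degree at most $k$. For larger $J$, the cycle to be filled has degree greater than $k$. It therefore bounds in $D_*(s(\Gamma_J))$, since $\dim Y\le k$.

Suppose that $\bigcap F_j=\emptyset$. Choose continuous $\lambda_j:Y\to[0,1]$ with $\lambda_j=1$ on $F_j$ and $\prod\lambda_j=0$. Then $h=(\lambda_1,\dots,\lambda_m)/\sum\lambda_j$ maps $Y$ to $\partial\Delta$, and it maps $s(\Gamma_J)$ into
$$B_J=\Big\{t\in\partial\Delta:\sum_{j\in J}t_j\ge1/m\Big\}.$$
For proper $J$, the set $B_J$ deformation retracts onto $\Delta_J$.

Let $\theta$ be an augmentation-preserving chain map from the simplicial chains of $\partial\Delta$ to $D_*(\partial\Delta)$, with $\theta(\Delta_J)\in D_*(\Delta_J)$. It induces an isomorphism in homology. On $\partial\Delta$, both $\theta$ and $h_*\phi$ are carried by the acyclic complexes $D_*(B_J)$, so they are chain homotopic. But $\phi$ sends the fundamental cycle of $\partial\Delta$ to a boundary. This is a contradiction. ∎

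The *fibres* of a set-valued map $G$ are the sets $G^{-1}(y)=\{x:y\in G(x)\}$.

**Lemma 3.2.** *Let $S$ be a convex sphere in a compact separated interval space $X$. There are maps $G,G':X\to\mathcal K(S)$ with open fibres such that $G$ has no fixed point and no pair $x,y$ satisfies both $y\in G(x)$ and $x\in G'(y)$.*

*Proof.* Cover $S$ by relatively open sets $O$ with $O\cap\tau O=\emptyset$, and take a star refinement. By Proposition 1.1(iii), there are nonnegative $f_1,\dots,f_m\in Q(X)$ such that the sets $C_i=S\cap f_i^{-1}(0)$ are subordinate to this refinement and their relative interiors cover $S$. Then
$$C_i\cap C_j\ne\emptyset\quad\Longrightarrow\quad\tau C_i\cap C_j=\emptyset.\tag{3}$$
Put
$$G(x)=S\cap\bigcap\{C_i:x\in\tau C_i\},\qquad G'(y)=S\cap\bigcap\{C_j:y\in C_j\}.$$
Outside $S$ both values equal $S$. On $S$ we have $\tau x\in G(x)$ and $y\in G'(y)$. So all values belong to $\mathcal K(S)$. The fibres are open because the $C_i$ are closed and finite in number.

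Suppose that $y\in G(x)$ and $x\in G'(y)$. Then $x,y\in S$. Choose $i,j$ with $x\in\tau C_i$ and $y\in C_j$. Then $y\in C_i\cap C_j$ and $x\in\tau C_i\cap C_j$, contrary to (3). A fixed point $x$ of $G$ would give such a pair with $y=x$. ∎

**Theorem 3.3.** *For a compact separated interval space $X$ the following are equivalent.*

(a) *$X$ contains no convex sphere of dimension at most $k$.*

(b) *Let $K\in\mathcal K(X)$, let $Y$ be compact with $\dim Y\le k$, and let $s:K\to Y$ be continuous. Let $\psi:Y\times K\to\mathbb R$ be l.s.c. in the first variable, and u.s.c. and quasi-concave in the second. Then*
$$\min_{z\in Y}\ \sup_{x\in K}\psi(z,x)\le\sup_{x\in K}\psi(s(x),x).$$

*Proof.* Assume (a). By Theorem 2.4(i), all members of $\mathcal K(X)$ have vanishing reduced $\mathbb Z_2$-cohomology in degrees at most $k$. Let $r$ be the right side, which we may assume finite. Put $F_x=\{z:\psi(z,x)\le r\}$; these sets are closed.

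Take $x_1,\dots,x_m\in K$, and put $\Gamma_J=\operatorname{co}\{x_j:j\in J\}$. Let $x\in\Gamma_J$. The superlevel sets of $\psi(s(x),\cdot)$ are closed and convex, so
$$\min_{j\in J}\psi(s(x),x_j)\le\psi(s(x),x)\le r.$$
Hence $s(\Gamma_J)\subset\bigcup_{j\in J}F_{x_j}$. By Lemma 3.1 the sets $F_x$ have the finite intersection property. By compactness they have a common point, which proves (b).

Conversely, let $S$ be a convex $n$-sphere with $n\le k$. By Theorem 2.4(ii), $\dim S=n$, so we may take $K=Y=S$ and $s=\mathrm{id}$. With $G$ from Lemma 3.2, let $\psi(z,x)=1$ if $x\in G(z)$, and $\psi(z,x)=0$ otherwise. The hypotheses of (b) hold. The left side is $1$ and the right side is $0$. ∎

*Remark.* Inequalities of this shape in linear spaces go back to Ha [7]. The case $K=Y$, $s=\mathrm{id}$, $k=\infty$ is Fan's inequality. As in [3], we assume upper semi-continuity in the second variable, which the linear theorem does not need. The theorem shows that the convex spheres are exactly the minimal closed convex sets on which this inequality fails.

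*Remark.* Definition 1.2 cannot be weakened to the requirement that $Q(X)$ separate points. On the flat torus $\mathbb R^2/\mathbb Z^2$, let $[x,y]$ be the shortest segment if $d(x,y)\le1/10$, and the whole torus otherwise. Proper convex sets are small planar convex sets, so there is no convex sphere. The functions $\min\{d(p,\cdot),1/20\}$ are quasi-convex and separate points. Yet Fan's inequality fails for $\psi(z,x)=\max\{0,\,1/20-d(x,z+v)\}$ with $v=(1/2,0)$.

Give a finite product of compact separated interval spaces the intervals $\prod[x_i,y_i]$. The product is separated. A convex subset is closed under exchanging coordinates between two of its points, so it is the product of its projections, and these are convex. By Corollary 2.5 and (H3), *the product contains no convex sphere if the factors contain none*.

**Theorem 3.4.** *Let $X,Y$ be compact separated interval spaces without convex spheres. Let $f,g:X\times Y\to\mathbb R$ satisfy the following conditions:*

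(i) *$f\le g$;*

(ii) *$f$ and $g$ are l.s.c. in $x$ and u.s.c. in $y$;*

(iii) *$f(x,\cdot)$ is quasi-concave and $g(\cdot,y)$ is quasi-convex.*

*Then*
$$\inf_{x\in X}\sup_{y\in Y}f(x,y)\le\sup_{y\in Y}\inf_{x\in X}g(x,y).$$
*Conversely, if a compact separated interval space $X$ contains a convex sphere, this inequality fails for some $f,g$ on $X\times X$ satisfying* (i)–(iii).

*Proof.* If the inequality fails, choose $r$ strictly between its two sides and put
$$\psi\big((x,y),(x',y')\big)=\min\{f(x,y')-r,\ r-g(x',y)\}.$$
This function is l.s.c. in $(x,y)$, and u.s.c. and quasi-concave in $(x',y')$. By (i) it is nonpositive on the diagonal. By the choice of $r$, it takes a positive value for each $(x,y)$. This contradicts Theorem 3.3 on $X\times Y$, with $k=\infty$.

For the converse use Lemma 3.2. Let $f$ be the indicator function of the relation $y\in G(x)$, and let $1-g$ be that of the relation $x\in G'(y)$. Then (i)–(iii) hold, and the two sides are $1$ and $0$. ∎

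Here are two simple ways to exclude convex spheres.

**Corollary 3.5.** *A compact interval space $X$ is separated and contains no convex sphere in each of the following cases:*

(a) *the continuous functions that are both quasi-convex and quasi-concave separate points;*

(b) *$X$ is separated, and some $f\in Q(X)$ is nonconstant on every $[x,y]$ with $x\ne y$.*

*Proof.* (a) For such a function $f$, the functions $\max\{f,f(x)\}$ and $\max\{-f,-f(x)\}$ are minimal at $x$ and together determine $f$. So $X$ is separated. Suppose that $S$ is a convex sphere. Choose $f$ nonconstant on $S$, and $r$ strictly between its extreme values there. The sets $S\cap\{f\le r\}$, $S\cap\{f\ge r\}$ and their intersection are proper members of $\mathcal K(S)$. The Mayer–Vietoris sequence then makes $S$ acyclic, which is impossible.

(b) Let $M$ be the set where $f$ attains its maximum on a convex sphere $S$. Since $S\subset\langle x,\tau x\rangle$, we have $M\cup\tau M=S$. So $M$ has an interior point in $S$, and it contains a convex neighbourhood of that point. As $S$ is connected, this neighbourhood has more than one point. Hence $f$ is constant on an interval with distinct ends, a contradiction. ∎

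*Remark.* Case (a) is the half-space situation familiar from [21]. In case (b) no half-spaces are assumed.

## 4. Applications to Variational Inequalities and Games

**Theorem 4.1.** *A compact separated interval space $X$ contains no convex sphere if and only if the following holds. Let $h:X\to\mathbb R$ be u.s.c., and let $\varphi:X\times X\to\mathbb R$ satisfy:*

(i) *$\varphi(x,x)\le0$ for all $x$;*

(ii) *$\varphi$ is l.s.c. in $x$ and u.s.c. in $y$;*

(iii) *$\varphi(x,y)+h(y)$ is quasi-concave in $y$.*

*Then there is $x^*\in X$ with $\varphi(x^*,y)\le h(x^*)-h(y)$ for all $y\in X$.*

*Proof.* If there is no convex sphere, apply Theorem 3.3 with $k=\infty$ and $s=\mathrm{id}$ to $\varphi(x,y)-h(x)+h(y)$. Otherwise take $h=0$, and let $\varphi$ be the indicator function of the relation $y\in G(x)$ from Lemma 3.2. ∎

*Remark.* This is [3, Corollary 3.2], in its form with condition (ii)′, without the hypothesis that $\varphi(x,y)-h(x)$ be quasi-convex in $x$. So in the compact separated case that hypothesis can be deleted exactly when there is no convex sphere.

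**Theorem 4.2.** *Let $X_1,\dots,X_m$ be compact separated interval spaces without convex spheres. Let $u_i:\prod_jX_j\to\mathbb R$ be continuous and quasi-concave in the $i$th variable. Then the game has a Nash equilibrium in pure strategies.*

*Conversely, on every convex sphere $S$ of a compact separated interval space there is a two-person game with such payoffs, with both strategy sets equal to $S$, that has no pure equilibrium.*

*Proof.* The functions $v_i(x)=\max_{y_i}u_i(y_i,x_{-i})$ are continuous. Put
$$\varphi(x,y)=\min_i\big(u_i(y_i,x_{-i})-v_i(x)\big)-\min_i\big(u_i(x)-v_i(x)\big).$$
This function is continuous, is quasi-concave in $y$, and vanishes on the diagonal. Theorem 4.1 on the product gives $x^*$ with $\varphi(x^*,\cdot)\le0$. Let each $y_i$ be a best reply to $x^*$. Then $u_i(x^*)\ge v_i(x^*)$ for all $i$, so $x^*$ is an equilibrium.

For the converse, take $f_i$ and $C_i$ from the proof of Lemma 3.2. Let $(\lambda_i)$ be a partition of unity on $S$ with $\lambda_i=0$ outside $C_i$. Put
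$$u_1(x,y)=-\max_i\lambda_i(y)f_i(x),\qquad u_2(x,y)=-\max_i\lambda_i(\tau x)f_i(y).$$
These payoffs are continuous and nonpositive, and each is quasi-concave in its player's variable. Since $u_1(y,y)=u_2(x,\tau x)=0$, both vanish at any equilibrium $(x,y)$.

Choose $i,j$ with $\lambda_i(\tau x)>0$ and $\lambda_j(y)>0$. Then $\tau x,y\in C_i$ and $x,y\in C_j$. This contradicts (3). ∎

## 5. Applications to Coincidence Point Problems

**Theorem 5.1.** *Let $X$ be a compact separated interval space with no convex sphere of dimension at most $k$, and let $Y$ be compact with $\dim Y\le k$. Let $T:X\to2^Y$ have closed graph and nonempty $\mathbb Z_2$-acyclic values. Let $G:Y\to\mathcal K(X)$ have open fibres. Then there are $x,y$ with $y\in T(x)$ and $x\in G(y)$.*

*Proof.* Choose $x_1,\dots,x_m$ such that the fibres $G^{-1}(x_j)$ cover $Y$. Their complements $F_j$ have empty intersection. Let $p,s$ be the projections of the graph of $T$ to $X$ and $Y$, and put $\Gamma_J=p^{-1}(\operatorname{co}\{x_j:j\in J\})$.

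By Theorem 2.4 and (H4) over $\mathbb Z_2$, these sets satisfy the cohomological hypothesis of Lemma 3.1. So the covering hypothesis of that lemma must fail. Thus there are $J$ and $(x,y)\in\Gamma_J$ with $x_j\in G(y)$ for all $j\in J$. Since $G(y)$ is closed and convex, $x\in G(y)$. ∎

**Theorem 5.2.** *For a compact separated interval space $X$ the following are equivalent:*

(a) *$X$ contains no convex sphere;*

(b) *every map $X\to\mathcal K(X)$ with open fibres has a fixed point;*

(c) *every map $X\to\mathcal K(X)$ with closed graph has a fixed point;*

(d) *every continuous self-map of every $K\in\mathcal K(X)$ has a fixed point.*

*Proof.* Assume (a). Theorem 5.1 with $Y=X$, $T=\mathrm{id}$ and $k=\infty$ gives (b).

Next let $K\in\mathcal K(X)$, and let $T:K\to\mathcal K(K)$ have closed graph. Its values are acyclic by Corollary 2.5. Suppose that $T$ has no fixed point. Cover $K$ by finitely many $U_i\in\mathcal K(K)$ such that no $U_i\times U_i$ meets the graph of $T$. The map $G(y)=\bigcap\{U_i:y\in U_i\}$ has open fibres. Theorem 5.1 gives $x,y$ with $y\in T(x)$ and $x\in G(y)$. These two points lie in a common $U_i$, a contradiction. This proves (c). It also proves (d), because points are convex by Proposition 1.1(ii).

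Conversely, let $S$ be a convex sphere. Its involution violates (d), and the map $G$ of Lemma 3.2 violates (b). For (c), enlarge the closed sets $\tau C_i$ of that lemma to open sets $O_i\subset X$ with the same nerve, and put
$$T(x)=S\cap\bigcap\{C_i:x\in O_i\}.$$
The values are nonempty because the nerves agree, and the graph is closed. Since $T(x)\subset G(x)$, the map $T$ has no fixed point. ∎

*Remark.* For maps with convex values, statement (b) is [3, Corollary 4.2] without the hypothesis that the complements of the fibres be convex. Statement (c) is Kakutani's theorem. By Theorem 2.6, if $X$ is also metrizable, conditions (a)–(d) hold exactly when every nonempty closed convex subset of $X$ is an absolute retract.
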